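\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}

\title{Learning Mixtures of Bernoulli Templates at the Sharp Separation from Few Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbu, Wu and Wu \cite{BWW} proved that a two-round EM algorithm learns a mixture of Bernoulli templates in $\{0,1\}^n$ when any two templates differ in a constant fraction of their components. We remove the dimension from the separation condition, with a sample size that still depends on it only through logarithms. Fix any noise level $q<1/2$, let $w$ be a lower bound on the weights, and put $I=-\frac12\ln(4q(1-q))$. If any two templates differ in at least $(1+\epsilon)\ln(1/w)/I+O(1)$ components, we recover all of them exactly, in polynomial time, from $O(w^{-2}\ln^2(n/w))$ examples. Below the separation $\ln(1/w)/I$, the clusters cannot in general be recovered even if the templates are known. Under the planted clique hypothesis, no polynomial-time algorithm can lower the exponent 2 of $1/w$. At a separation larger by a constant factor, we can trade time for examples, down to $O(w^{-1}\ln^2(n/w))$ examples. This is within logarithmic factors of the number needed when the memberships are given.
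\end{abstract}

\section{Introduction}

A guarantee for learning a mixture involves three resources: the separation of the components, the number of examples and the running time. It is hard to keep all three small. Methods that compare examples by their distances are fast and need few examples, but their separation must grow with the dimension. Methods based on high moments tolerate a small separation, but their sample size is a large polynomial.

Dasgupta and Schulman \cite{DS} analyzed a method of the first kind for Gaussian mixtures: EM is started from too many centers, pruned, and run once more. Barbu, Wu and Wu \cite{BWW} carried this analysis over to Bernoulli templates, which are binary vectors of length $n$ observed after independent switching of the components with probability $q$. Let there be $k$ templates, with weights at least $w$ and Hamming distances at least $d$. Their theorem needs only about $w^{-1}\ln(1/w)+\ln n$ examples, and it estimates each template almost as well as the mean of its true cluster does. However, it assumes $d>4qn$, a small noise level and a dimension larger than $k$. They propose relaxing the separation and the sample size as future work.

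Later results reduce the separation. For balanced mixtures and $m$ examples, distance-based, spectral and semidefinite methods need $d$ of order $\min(\sqrt n,\max(\sqrt k,k\sqrt{n/m}))$ up to logarithms; see \cite{EGV,CV1}. Mixtures with few relevant components are treated in \cite{EGV}, and general Bernoulli mixtures in \cite{NMR,LG}. For Gaussians, Liu and Li \cite{LL} reach the squared separation $(\ln k)^{1+\epsilon}$ in polynomial time, with a sample size that is a large polynomial in $nk$. Carpentier and Verzelen \cite{CV1,CV2} ask how many examples a polynomial-time method needs at such separations. When $k\gg n$, they prove lower bounds for low-degree polynomials of about $k^2n^{3/2}$ for Bernoulli mixtures with weak features, and at least about $k^3$ for Gaussian mixtures.

The closest work to ours is on noisy population recovery \cite{DRWY,WY,LZ,DST}, which is the template model without any separation. De, Saks and Tang \cite{DST} solve it in polynomial time for each fixed $q$. Their sample bound is a power of $k/w$ with exponent $\tilde O((1-2q)^{-4})$.

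In this paper we show that, as soon as the separation is large enough to guarantee identifiable clusters, the exponent of $1/w$ is 2 in polynomial time, at every fixed noise level. With a constant factor more separation and quasi-polynomial time, it is 1, as in \cite{BWW}. The table compares the guarantees for fixed $q$, with logarithmic factors omitted in the last two columns.

\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
 & Separation $d$ & Examples & Time\\ \hline
Two-round EM \cite{BWW} & more than $4qn$ & $w^{-1}$ & $nw^{-2}$\\
Population recovery \cite{DST} & $1$ & $w^{-\tilde O((1-2q)^{-4})}$ & polynomial\\
Theorem \ref{thm:main}(a) & $(1+\epsilon)\ln(1/w)/I+O(1)$ & $w^{-2}$ & $nw^{-O(1)}$\\
Theorem \ref{thm:main}(b) & $O(\ln(1/w))$ & $w^{-1}+2^{-\tau}w^{-2}$ & $n^{1+O(\tau)}w^{-O(1)}$\\ \hline
\end{tabular}
\end{center}

Our algorithm is not the two-round EM. It keeps the plan of \cite{DS,BWW}, in which too many clusters are formed and then pruned in two stages, but each step has to be replaced. At our separation the distance between two examples says almost nothing about their memberships, so examples cannot serve as initial templates. Individual high moments are too noisy to be estimated from $w^{-2}$ examples. Finally, at the sharp separation no constant factor can be lost in a triangle inequality.

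We borrow several ideas. Building the templates up from subsets of the components goes back to \cite{DRWY}. Suppressing distant templates by comparing distances is from \cite{LZ}, and is also used in \cite{DST}. Growing frequent sets level by level is the principle of Apriori \cite{AS}. Our selection step is the exponential mechanism \cite{MT}, analyzed by the telescoping argument of Gupta et al.\ \cite{GLMRT}. The trade-off has the same form as the one for planted cliques in \cite{AKS}.

Section 2 gives the algorithm and the main theorem. Sections 3 and 4 state the intermediate results and derive the theorem from them. Section 5 gives lower bounds, and Section 6 is a discussion. The remaining proofs are in the appendix.

\section{Merging and pruning with performance guarantee}

\subsection{Model and algorithm}

Let $\Omega=\{0,1\}^n$ and let $D$ be the Hamming distance. We write $x\sim P$ if $x$ is obtained from $P\in\Omega$ by switching each component independently with probability $q\in(0,1/2)$. There are $k\ge2$ templates $P_1,\dots,P_k$ with weights $w_i\ge w$. An example is generated by drawing a hidden label $i$ with probability $w_i$ and then drawing $x\sim P_i$. The law of an example with its label is denoted by $\nu$. The separation is $d=\min_{i\ne j}D(P_i,P_j)$, which is $nc$ in the notation of \cite{BWW}.

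The algorithm is given $q$ and $w$, but not $k$. It has two versions. Version (b) takes an integer $\tau\ge0$, and version (a) uses $\tau=0$. Its numerical parameters are listed in Section 2.2.

The initialization maintains lists of binary vectors on larger and larger blocks of components. For a list $\cL$, put $D(x,\cL)=\min_{T\in\cL}D(x,T)$.

\begin{definition}
A list $\cL$ on a block is an $h$-cover if the restriction of every template to this block is within distance $h$ of $\cL$.
\end{definition}

To improve a list $\cL$, we look for sets $A$ of components on which a template near $T\in\cL$ differs from $T$. Let $D_A$ be the distance computed without the components in $A$. For $1\le t\le|A|$ define
\[
z_s(x)=\frac{\mathbf 1\{x(s)\ne T(s)\}-q}{1-2q},\qquad
Y(x)=\binom{|A|}{t}^{-1}\sum_{B\subseteq A,\ |B|=t}\ \prod_{s\in B}z_s(x),
\]
\[
g(x)=\mathbf 1\{D_A(x,T)\le D_A(x,\cL)+4r\}.
\]
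Split a batch of examples into $N_t$ groups of equal size, discarding any remainder, and average $gY$ in each group. The triple $(T,A,t)$ \emph{passes} if the median of these averages is at least $w/4$.

\medskip
\noindent\textbf{Algorithm 1: Merging two blocks.}
The input is a list on each block and two batches of $M$ examples. All vectors are restricted to the union of the blocks.
\begin{enumerate}
\item Let $\cL$ consist of all concatenations of a member of one list with a member of the other.
\item \emph{Proposal} (first batch). Put $t_0=\max(\tau,1)$. If $4bt_0>r_0$, let $\cC$ be the set of all vectors within distance $2r$ of $\cL$. Otherwise, let $t^*$ be the largest of $2t_0,4t_0,\dots$ with $2bt^*\le r_0$, and do the following for each $T\in\cL$.
\begin{itemize}
\item If $\tau\ge1$, let $\cF_{t_0}$ consist of all sets of $\tau$ components. If $\tau=0$, let it consist of the sets $\{s\}$ for which $(T,\{s\},1)$ passes.
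\item For $t=2t_0,4t_0,\dots,t^*$, form all unions $A$ of $2b$ disjoint members of $\cF_{t/2}$, so that $|A|=bt$. Among those for which $(T,A,t)$ passes, choose greedily a maximal family in which any two sets share fewer than $t$ elements. Let $\cF_t$ consist of all $t$-element subsets of the chosen sets.
\item Put in $\cC$ every vector obtained from $T$ by switching the components in a union of at most $2r/t^*$ members of $\cF_{t^*}$. The empty union is included.
\end{itemize}
\item \emph{Selection} (second batch). For a sequence $\sigma$ of members of $\cC$ let
\[
U(\sigma)=\sum_x\max_{Q\in\sigma}u(x,Q),\qquad u(x,Q)=\frac{(D(x,\cL)+4r-D(x,Q))_+}{6r},
\]
with $U(\emptyset)=0$. For $j=1,\dots,K$, draw $Q_j\in\cC$ with probability proportional to $w^{-U(Q_1,\dots,Q_j)/2}$. Return the list $\{Q_1,\dots,Q_K\}$.
\end{enumerate}

After the initialization, a tentative cluster is described by a center and some competing vectors. For $Q\ne Q'$, consider the components where $Q$ and $Q'$ differ, and let $\phi_{Q,Q'}(x)$ be the fraction of them at which $x$ agrees with $Q'$. Thus $\phi_{Q,Q'}+\phi_{Q',Q}=1$.

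\begin{definition}
A cell $\Gamma$ consists of a center $Q$ and a set $\cR$ of rivals, each at distance at least $d_1$ from $Q$. Put $\Phi=\max_{Q'\in\cR}\phi_{Q,Q'}$, with $\Phi=0$ if $\cR$ is empty. The core and the rim of $\Gamma$ are
\[
\Gamma^\circ=\{x:\Phi(x)\le\tfrac12-\gamma\},\qquad \partial\Gamma=\{x:|\Phi(x)-\tfrac12|<\gamma\}.
\]
A rival $Q'$ captures $x$ if $\phi_{Q,Q'}(x)\ge\frac12+\gamma$.
\end{definition}

\noindent\textbf{Algorithm 2: Learning the templates.}
\begin{enumerate}
\item \emph{Initialization.} Start from $n$ blocks of one component, each with the list $\{0,1\}$. Pair the blocks and merge each pair by Algorithm 1, carrying over any unpaired block. Repeat until one block remains. Each of the $\lceil\log_2n\rceil$ levels uses two new batches, shared by all its merges.
\item \emph{Cells.} In version (a), take a new batch of $\lceil\ell\rceil M$ examples, and let $\cC$ be the set proposed in the last merge. Make a cell for each $Q\in\cC$ by choosing rivals in $K$ greedy steps. Each step takes a member of $\cC$ at distance at least $d_1$ from $Q$, if there is one, that captures the most examples not yet captured.

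In version (b), make a cell for each $Q$ in the final list. Its rivals are all the members of that list at distance at least $d_1$ from $Q$.
\item \emph{E-step.} Take a new batch of $M$ examples, with empirical law $\hat\nu$, and record which examples lie in each core and each rim.
\item \emph{First pruning.} Call $\Gamma$ \emph{stable} if $\hat\nu(\Gamma^\circ)\ge w/2$ and $\hat\nu(\partial\Gamma)\le4\eta\,\hat\nu(\Gamma^\circ)$. Remove the other cells.
\item \emph{Second pruning.} Remove every $\Gamma$ for which some stable cell $\Theta$ satisfies
\begin{equation}\label{eq:prune}
\hat\nu(\Theta^\circ\cap\Gamma^\circ)\ge\tfrac12\hat\nu(\Theta^\circ)\quad\text{and}\quad \hat\nu(\Theta^\circ)<(1-50\eta)\,\hat\nu(\Gamma^\circ).
\end{equation}
\item \emph{M-step.} For each remaining cell, take the componentwise majority of the examples in its core. Output the set of distinct vectors obtained.
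\end{enumerate}

\subsection{Notation}

All constants, including those in $O(\cdot)$, depend only on $q$ and $\epsilon$. Time is counted in arithmetic operations.
\begin{itemize}
\item $\mu=1-2q$, $\Lambda=\ln(1/w)$ and $\ell=\ln\frac{2n}{w\delta}$, where $\delta$ is the allowed probability of failure.
\item $H(p)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$, and $I=H(\frac12)=-\frac12\ln(4q(1-q))$.
\item $\eta=\mu/1000$ and $b=\lceil12/\mu^2\rceil$.
\item $\gamma>0$ is a constant with $\gamma\le\min(I/2,\epsilon/8,\mu/8)$ and $(1+\frac\epsilon2)H(\frac12-2\gamma)\ge(1+\frac\epsilon4)I$. It exists by continuity.
\item $r=32\Lambda/\mu^2$, $d_0=(1+\frac\epsilon2)\Lambda/I$ and $r_0=\gamma d_0$. Note that $r_0\le\Lambda\le\mu r/4$ and $r=O(r_0)$.
\item $r_1=r_0$ in version (a) and $r_1=r$ in version (b). In both, $d_1=r_1/\gamma\ge d_0$.
\item $K=\lceil10\Lambda/(\eta w)\rceil$ and $\beta=w^{1+\epsilon/4}$.
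\item $N_t=2\lceil C_1t\ell\rceil+1$ and $M=\lceil C_2\ell(w^{-1}+2^{-\tau}w^{-2})\rceil$. First $C_1$ and then $C_2$ is chosen large enough.
\end{itemize}

\subsection{Main result}

\begin{theorem}\label{thm:main}
For every $q\in(0,1/2)$ and $\epsilon\in(0,1]$ there is a constant $C$ with the following property. Let $\delta\in(0,1)$, and draw $m$ examples from a mixture of Bernoulli templates in any dimension $n$, with noise level $q$, weights at least $w$ and separation $d$.
\begin{enumerate}
\item[(a)] If
\[
d\ge\frac{1+\epsilon}{I}\ln\frac1w+C\qquad\text{and}\qquad m\ge\frac{C}{w^2}\ln^2\frac{2n}{w\delta},
\]
then, with probability at least $1-\delta$, version (a) of Algorithm 2 outputs exactly $\{P_1,\dots,P_k\}$, in time at most $n\ell^2w^{-C}$.
\item[(b)] If $\tau\ge0$ is an integer,
\[
d\ge C\ln\frac1w\qquad\text{and}\qquad m\ge C\Big(\frac1w+\frac{2^{-\tau}}{w^2}\Big)\ln^2\frac{2n}{w\delta},
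\]
then the same holds for version (b), in time at most $n^{1+C\tau}\ell^2w^{-C}$.
\end{enumerate}
\end{theorem}

The estimation error is zero, so the error bound in the conclusion of \cite[Theorem 1]{BWW} holds in particular. The choice $\tau=\lceil\log_2(1/w)\rceil$ gives the sample size $O(\ell^2/w)$. The clusters are also recovered, and an upper bound on the noise level is enough.

\begin{cor}\label{cor:cluster}
Under the separation in (a), assign an example to its nearest template, and let $E_i$ be the region assigned to $P_i$. Then $\nu(E_i\,\triangle\,\{\text{label }i\})\le2w^\epsilon w_i$ for every $i$.
\end{cor}

\begin{cor}\label{cor:noise}
If the true noise level is an unknown number in $[0,q]$, the templates can still be recovered with probability at least $1-\delta$ under either set of conditions of Theorem \ref{thm:main}. The time grows by a factor $(mn/\delta)^{O(1)}$.
\end{cor}

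\subsection{Sketch of the proof}

Concatenating two $r$-covers gives a $2r$-cover. The proposal step refines it to an $r_0$-cover. Its statistic $Y$ averages so many monomials that the variance contributed by unrelated templates falls as the degree grows. The selection step then extracts an $r$-cover of size at most $K$, so neither the radius nor the size increases from level to level. The separation is first used to show that, for each cluster, some cell contains that cluster and little else. Finally, a cell cannot cut through a cluster without putting mass on its rim. Stable cells are therefore close to unions of clusters, and the second pruning keeps only those close to a single cluster.

\section{Basic facts}

The first facts compare distances to an example.

\begin{prop}\label{prop:tails}
Let $x\sim P$ and $Q,Q'\in\Omega$.
\begin{enumerate}
\item[a)] For $h\ge0$,
\[
\Pr\big(D(x,Q)\le D(x,P)+\tfrac\mu2D(P,Q)-h\big)\le\exp\big(-\tfrac{\mu^2}8D(P,Q)-\tfrac{\mu h}2\big).
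\]
\item[b)] $\Pr(D(x,Q)\le D(x,P))\le e^{-ID(P,Q)}$.
\item[c)] If $D(P,Q)\le r_1$ and $D(Q,Q')\ge d_1$, then $\Pr(\phi_{Q,Q'}(x)>\frac12-\gamma)\le\beta$.
\end{enumerate}
\end{prop}

\begin{prop}[Averaged monomials]\label{prop:moments}
Let $x\sim P$, and suppose that $P$ and $T$ differ at exactly $v$ components of $A$. Then $E[Y]=\binom vt/\binom{|A|}t$. If $|A|=bt$, then
\[
E[Y^2]\le4^{-t}+(3/\mu^2)^tE[Y].
\]
If $|A|=t=1$, then $E[Y^2]\le\mu^{-2}$.
\end{prop}

Thus a template can make a large contribution to the variance only if it also contributes to the mean.

\begin{prop}[Cutting a cluster]\label{prop:cut}
Suppose $\gamma^2d_1\ge1$. Let $\Gamma$ be any cell, let $x\sim P$, and put $a=\Pr(x\in\Gamma^\circ)$. Then
\[
a(1-a)\le2\Pr(x\in\partial\Gamma).
\]
\end{prop}

This inequality depends neither on the dimension nor on the number of rivals.

\begin{lem}\label{lem:sample}
Fix $N$ events and $\xi,\delta'\in(0,1)$. Let $\hat\nu$ be the empirical law of at least $3\ln(2N/\delta')/(\xi^2w)$ examples. With probability at least $1-\delta'$, each of these events $E$ satisfies
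\[
|\hat\nu(E)-\nu(E)|\le\xi\max(\nu(E),w).
\]
\end{lem}

\section{Key steps of the proof}

The statements of this section are made under three conditions.
\begin{enumerate}
\item[C1:] $w\le\eta/10$, $r_0\ge4b$ and $\gamma^2d_0\ge1$.
\item[C2:] $K^2w^{32}+Kw^4\le w^2$ and $K\beta\le\eta/10$.
\item[C3:] $d\ge d_1+2r_1$.
\end{enumerate}
Conditions C1 and C2 hold whenever $w$ is at most a constant $w_0=w_0(q,\epsilon)>0$. They imply $\beta\le\eta w/10$. Each probability below is conditional on everything that precedes the step in question.

\subsection{Initialization}

Consider one merge, on a block of $n'$ components. Condition C3 is not used here, and the restricted templates may coincide.

\begin{prop}\label{prop:propose}
Suppose that $\cL$ is a $2r$-cover with $|\cL|\le K^2$. With probability at least $1-\delta/(8n)$, the proposed set $\cC$ is an $r_0$-cover, has size at most $(n')^{O(\tau)}w^{-O(1)}$, and is computed in time $(n')^{1+O(\tau)}\ell w^{-O(1)}$. Every member of $\cC$ is within distance $2r$ of $\cL$.
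\end{prop}

\begin{prop}\label{prop:select}
Suppose that $|\cL|\le K^2$ and that $\cC$ is an $r_0$-cover whose members are within distance $2r$ of $\cL$. With probability at least $1-\delta/(8n)$, the selected list is an $r$-cover.
\end{prop}

A union bound over all possible lists would need about $w^{-2}$ examples in Prop.\ \ref{prop:select}. The random selection reduces this to $O(\ell/w)$.

\subsection{Construction of the cells}

\begin{definition}
For a cell $\Gamma$ and $x\sim P_j$, put $a_j=\Pr(x\in\Gamma^\circ)$ and $\rho_j=\Pr(x\in\partial\Gamma)$. The cell isolates $P_i$ if
\[
a_i\ge1-\eta,\qquad \max_{j\ne i}(a_j+\rho_j)\le\eta,\qquad \sum_{j\ne i}w_j(a_j+\rho_j)\le\eta w_i .
\]
\end{definition}

\begin{prop}\label{prop:cells}
Suppose that the conclusions of Props.\ \ref{prop:propose} and \ref{prop:select} hold for the last merge. Then there are $w^{-O(1)}$ cells. With probability at least $1-\delta/8$, every template is isolated by one of them.
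\end{prop}

\subsection{Pruning and the M-step}

The other cells may be arbitrary. The pruning removes all those that would lead to a wrong output.

\begin{prop}\label{prop:prune}
Consider any family of $e^{O(\ell)}$ cells in which every template is isolated by some cell. With probability at least $1-\delta/8$:
\begin{enumerate}
\item[a)] every cell that isolates a template survives both prunings;
\item[b)] the majority vector of every surviving cell is a template, and it is $P_i$ if the cell isolates $P_i$.
\end{enumerate}
\end{prop}

\noindent\emph{Proof of Theorem \ref{thm:main}.}
Run the algorithm with $\min(w,w_0)$ in place of $w$. Since $w\le1/2$, this changes $1/w$, $\Lambda$ and $\ell$ by at most constant factors, and it changes $\Lambda$ by at most an additive constant. For large $C$ we may therefore assume C1 and C2, and also $d\ge(1+\epsilon)\Lambda/I$ in version (a).

In version (a),
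\[
d_1+2r_1=(1+2\gamma)(1+\epsilon/2)\Lambda/I\le(1+\epsilon)\Lambda/I .
\]
In version (b), $d_1+2r_1=O(\Lambda)$. So C3 holds in both.

The initial lists are $r$-covers of size at most $K$. The concatenation of two such lists is a $2r$-cover of size at most $K^2$. There are $n-1$ merges, so by induction the conclusions of Props.\ \ref{prop:propose} and \ref{prop:select} hold in all of them, except with probability $\delta/4$. By Props.\ \ref{prop:cells} and \ref{prop:prune}, the output is then $\{P_1,\dots,P_k\}$. The total probability of failure is at most $\delta/2$.

The algorithm uses at most $(2\lceil\log_2n\rceil+\lceil\ell\rceil+1)M=O(\ell M)$ examples. A selection step takes time $O(KMn'(|\cC|+|\cL|))$, so each of the $O(\ell)$ levels takes time $n^{1+O(\tau)}\ell w^{-O(1)}$. Steps 2 to 6 of Algorithm 2 handle $w^{-O(1)}$ vectors and $O(\ell M)$ examples, and take time $n\ell^2w^{-O(1)}$. $\Box$

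\section{Sharpness of the conditions}

\subsection{The separation}

\begin{prop}\label{prop:lowsep}
Fix $q$ and $\epsilon\in(0,1)$, and let $1\le d\le(1-\epsilon)\ln k/I$. Let $P_1=0$, let $P_2,\dots,P_k$ be the indicators of disjoint sets of $d$ components, and let all weights be $1/k$. As $k\to\infty$,
\[
\min_{E\subseteq\Omega}\nu(E\,\triangle\,\{\text{label }1\})\ge(1-o(1))\,w_1 .
\]
\end{prop}

So even with the templates known, no rule does essentially better than declaring the first cluster empty. Together with Corollary \ref{cor:cluster}, this makes $\ln(1/w)/I$ the sharp threshold for recovering every cluster. The templates alone can be found below it, with the larger sample of \cite{DST}.

\subsection{The number of examples}

Revealing the labels saves at most logarithmic factors over Theorem \ref{thm:main}(b) with $\tau=\lceil\log_2(1/w)\rceil$.

\begin{prop}\label{prop:oracle}
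Let $n$ be even, $k=2$, $P_1=0$ and $w_2=w$. Let $P_2$ have ones in its first half and independent fair bits in its second half. An estimator given $m$ labeled examples finds $P_2$ with probability at most $\frac14+\exp(-\frac n2q^{4wm+1})$. Hence success with probability $1/2$ requires $m$ of order at least $w^{-1}\ln n$.
\end{prop}

For polynomial time we use a standard assumption. Take a random graph on $2n$ vertices with edge probability $p$. Mark each vertex independently with probability $n^{-1/2-\kappa}$, and join all pairs of marked vertices. The \emph{planted clique hypothesis at density $p$} says that, for each fixed $\kappa\in(0,1/4)$, no randomized polynomial-time algorithm finds the marked set with probability at least $1/2$ for all large $n$. The next reduction reads rows of the adjacency matrix as examples, as in \cite{BR,FGRVX}.

\begin{prop}\label{prop:clique}
Fix $q$ and $\kappa\in(0,1/4)$, and assume the planted clique hypothesis at density $q/(1-q)$. Then no algorithm running in time polynomial in $n/w$ recovers the templates with probability $0.9$, from $w^{-2+4\kappa}(\ln(n/w))^{O(1)}$ examples, for all mixtures with weights at least $w$ and $d\ge n^{1/2-2\kappa}$.
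\end{prop}

The usual density $1/2$ corresponds to $q=1/3$. The exponent 2 in Theorem \ref{thm:main}(a) is thus conditionally optimal, even for separations almost as large as $\sqrt n$. In that range, the sample size and the speed of the two-round EM cannot both be kept.

\section{Discussion}

At any fixed noise level, Bernoulli templates can be learned exactly at the separation where their clusters become identifiable. The time is nearly linear in the dimension, and the number of examples is polylogarithmic in it. For equal weights the sample size is $k^2$ up to logarithms. This does not conflict with the bound of \cite{CV1}, whose hard instances have $q$ tending to $1/2$, because our exponent of $1/w$ in the running time depends on $q$.

The constants are large, and we make no claim about practical performance. Two questions remain open. We obtain the sharp constant in the separation only with the quadratic sample size, and we do not know whether it holds along the whole trade-off. Also, Prop.\ \ref{prop:clique} uses unequal weights, so it does not show that $k^2$ examples are necessary for equal weights.

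\section*{Appendix: Proofs}

\noindent\emph{Proof of Prop.\ \ref{prop:tails}.}
Put $v=D(P,Q)$. Statements a) and b) are trivial if $v=0$. Otherwise, $D(x,Q)-D(x,P)$ is a sum of $v$ independent signs with mean $\mu$. Hoeffding's inequality bounds the probability in a) by $\exp(-(\mu v/2+h)^2/(2v))$, and expanding the square gives a). The event in b) says that at least half of $v$ given components are switched, and the Chernoff bound for this is $e^{-vH(1/2)}$.

For c), let $W$ be the set where $Q$ and $Q'$ differ. The vectors $P$ and $Q$ differ in at most $r_1\le\gamma|W|$ components. So the event requires more than $(\frac12-2\gamma)|W|$ switches in $W$. Since $\frac12-2\gamma>q$, its probability is at most $\exp(-d_0H(\frac12-2\gamma))\le\beta$. $\Box$

\medskip
\noindent\emph{Proof of Prop.\ \ref{prop:moments}.}
Let $V\subseteq A$ be the set where $P$ and $T$ differ. The $z_s$ are independent, with $E[z_s]=\mathbf 1\{s\in V\}$ and
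\[
E[z_s^2]\le1+q(1-q)/\mu^2\le\mu^{-2}.
\]
This gives the mean and the last statement.

For $t$-element sets $B,B'\subseteq A$, the expectation of $\prod_Bz_s\prod_{B'}z_s$ lies in $[0,\mu^{-2t}]$, and it vanishes unless $B'\subseteq B\cup V$. For each $B$, the fraction of such $B'$ is at most $((v+t)/|A|)^t$. Hence
\[
E[Y^2]\le\Big(\frac{v+t}{\mu^2bt}\Big)^t .
\]
If $v\le2t$, this is at most $4^{-t}$. If $v>2t$, then $v+t\le3(v-t)$ and $E[Y]\ge((v-t)/(bt))^t$, so it is at most $(3/\mu^2)^tE[Y]$. $\Box$

\medskip
\noindent\emph{Proof of Prop.\ \ref{prop:cut}.}
Put $\rho=\Pr(x\in\partial\Gamma)$, and let $G$ be $\Phi$ clipped to the interval $[\frac12-\gamma,\frac12]$. Let $x^{(s)}$ be $x$ with component $s$ resampled. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that
\[
\mathrm{Var}(G)\le E\sum_s\big(G(x)-G(x^{(s)})\big)_+^2 .
\]
If $x\in\Gamma^\circ$, the sum is zero because $G(x)$ is minimal. Otherwise, take a rival that attains $\Phi(x)$, and let $W$ be the set where it differs from the center. Changing a component outside $W$ cannot decrease $\Phi$. Changing one in $W$ decreases it by at most $1/|W|\le1/d_1\le\gamma^2$. So the sum is at most $1/|W|\le\gamma^2$, and it is zero if $\Phi(x)\ge\frac12+\gamma$. Therefore $\mathrm{Var}(G)\le\gamma^2\rho$.

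For an independent copy $G'$ of $G$,
\[
\mathrm{Var}(G)=\tfrac12E[(G-G')^2]\ge\gamma^2a(1-a-\rho).
\]
Thus $a(1-a)\le\rho+a\rho\le2\rho$. $\Box$

\medskip
\noindent\emph{Proof of Lemma \ref{lem:sample}.}
With $M'$ examples and $p=\max(\nu(E),w)$, Bernstein's inequality bounds the probability of failure for $E$ by $2\exp(-M'\xi^2p/(2+2\xi/3))\le2e^{-M'\xi^2w/3}$. Sum over the events. $\Box$

\medskip
\noindent\emph{Proof of Prop.\ \ref{prop:propose}.}
The last statement holds by construction. If $4bt_0>r_0$, then $\cC$ contains every template. By C1 we then have $\tau=t_0$, so $2r=O(\tau)$, and $|\cC|\le K^2(n'+1)^{2r}$ gives the other claims.

Assume from now on that $4bt_0\le r_0$. Every tested triple has
\begin{equation}\label{eq:t}
\tau\le t,\qquad |A|\le bt\le\Lambda/2,\qquad t\le\Lambda/24 .
\end{equation}
For a given $T\in\cL$, let $\Delta_j$ be the set where $P_j$ and $T$ differ, and write $E_j$ for the expectation under $x\sim P_j$.

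\emph{1. The filter.} We apply Prop.\ \ref{prop:tails}a) to the components outside $A$. Suppose that $|\Delta_i|\le2r$ and $x\sim P_i$. Then $D_A(x,T)\le D_A(x,P_i)+2r$, so $g(x)=0$ forces $D_A(x,\cL)<D_A(x,P_i)-2r$. This has probability at most $K^2e^{-\mu r}\le K^2w^{32}$. Hence
\begin{equation}\label{eq:near}
E_i[g]\ge1/2\qquad\text{if }|\Delta_i|\le2r .
\end{equation}

Put $R=14r/\mu$ and $\theta=\mu^2/16$. Since $\cL$ is a $2r$-cover, $g(x)=1$ forces $D_A(x,T)\le D_A(x,P_j)+6r$ for every $j$. If $|\Delta_j|>R$, then
\[
D_A(P_j,T)\ge|\Delta_j|-2r\ge\max(12r/\mu,|\Delta_j|/2),
\]
and so $E_j[g]\le e^{-\theta|\Delta_j|}$. As $g\le1$, we have for every $j$
\begin{equation}\label{eq:far}
E_j[g]\le e^{\theta(R-|\Delta_j|)} .
\end{equation}

\emph{2. The tests.} The functions $g$ and $Y$ depend on disjoint sets of components, so they are independent given the label. By Prop.\ \ref{prop:moments},
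\begin{equation}\label{eq:zeta}
\zeta:=E[gY]=\sum_jw_jE_j[g]\binom{|A\cap\Delta_j|}t\Big/\binom{|A|}t .
\end{equation}
By \eqref{eq:t}, $(3/\mu^2)^t\le e^{bt/4}\le w^{-1/8}$. So for both kinds of test,
\[
E[(gY)^2]\le4^{1-t}\mu^{-2}+w^{-1/8}\zeta .
\]

Suppose that $\zeta\ge w/2$ or $\zeta\le w/8$. A group average falls on the wrong side of $w/4$ only if it deviates from $\zeta$ by at least $\max(w,\zeta)/8$. By Chebyshev's inequality this has probability at most
\[
64\,\big(4^{1-t}\mu^{-2}w^{-2}+w^{-9/8}\big)\big/\lfloor M/N_t\rfloor .
\]
By \eqref{eq:t}, $t4^{-t}\le2^{-\tau}$ and $tw^{-9/8}\le w^{-2+1/24}\le2^{-\tau}w^{-2}$. So the probability is at most $1/4$ for large $C_2$. The median then errs with probability at most $e^{-N_t/8}$.

There are at most $K^2n^{bt}$ possible triples of degree $t$, whether or not the algorithm reaches them. For large $C_1$, a union bound shows that the following holds with probability at least $1-\delta/(8n)$: all triples with $\zeta\ge w/2$ pass, and all those with $\zeta\le w/8$ fail. We work on this event.

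\emph{3. Covering.} Fix $i$, and take $T\in\cL$ with $|\Delta_i|\le2r$. The terms of \eqref{eq:zeta} are nonnegative, so by \eqref{eq:near} every tested set $A\subseteq\Delta_i$ passes. We claim that, for each $t$,
\begin{center}
every $W\subseteq\Delta_i$ with $|W|\ge2bt$ contains a member of $\cF_t$.
\end{center}
This is clear for $t=t_0$. Suppose that it holds for $t/2$, and let $|W|\ge2bt$. We can remove $2b$ disjoint members of $\cF_{t/2}$ from $W$ in turn, because at least $bt$ elements remain at each removal. Their union $A$ passes. By maximality, $A$ shares at least $t$ elements with a chosen set, possibly itself. So $A$ contains a member of $\cF_t$, which proves the claim.

Now remove disjoint members of $\cF_{t^*}$ from $\Delta_i$ until fewer than $2bt^*\le r_0$ elements remain. At most $2r/t^*$ members are removed. Switching their union in $T$ gives a member of $\cC$ within distance $r_0$ of $P_i$.

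\emph{4. Size and time.} Fix $T$, and let $\mathcal A$ be the family chosen at degree $t$. When $\tau=0$ and $t=1$, let it be the family of passing singletons. No $t$-element set lies in two members of $\mathcal A$. Hence
\[
|\cF_t|=\sum_{A\in\mathcal A}\binom{|A|}t,\qquad
\sum_{A\in\mathcal A}\binom{|A\cap\Delta_j|}t\le\binom{|\Delta_j|}t\le\theta^{-t}e^{\theta|\Delta_j|}.
\]
Each member of $\mathcal A$ has $\zeta>w/8$. Multiplying \eqref{eq:zeta} by $\binom{|A|}t$, summing over $\mathcal A$ and using \eqref{eq:far}, we get
\[
\frac w8\,|\cF_t|\le\sum_jw_je^{\theta(R-|\Delta_j|)}\theta^{-t}e^{\theta|\Delta_j|}=e^{\theta R}\theta^{-t}.
\]
Both $R$ and $t$ are $O(\Lambda)$, so $|\cF_t|\le w^{-O(1)}$. Since $4bt^*>r_0$, we have $2r/t^*=O(1)$, and therefore $|\cC|\le w^{-O(1)}$.

Each degree examines $w^{-O(1)}$ unions, except the first when $\tau\ge1$, which examines at most $(n')^{2b\tau}$. A test takes time $Mn'w^{-O(1)}$, since $Y$ has at most $2^{bt}\le1/w$ terms. When $\tau=0$, the $n'$ singleton tests together take time $Mn'w^{-O(1)}$, because each $D_{\{s\}}(x,T')$ is obtained from $D(x,T')$ in constant time. Finally, $M\le\ell w^{-O(1)}$. $\Box$

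\medskip
\noindent\emph{Proof of Prop.\ \ref{prop:select}.}
For $Q\in\cC$ we have $D(x,Q)\ge D(x,\cL)-2r$. So $0\le u\le1$ and $U\le M$. Define the gain
\[
G_j(Q)=U(Q_1,\dots,Q_{j-1},Q)-U(Q_1,\dots,Q_{j-1}).
\]
Step $j$ draws $Q$ with probability proportional to $e^{\Lambda G_j(Q)/2}$. Hence, except with probability $K|\cC|e^{-\Lambda\mu wM/384}$,
\begin{equation}\label{eq:gain}
G_j(Q_j)\ge\max_{Q\in\cC}G_j(Q)-\mu wM/192\qquad\text{for all }j .
\end{equation}
Since $|\cC|\le K^2(n+1)^{2r}$, we have $\ln(K|\cC|)=O(\Lambda\ell)$. As $wM\ge C_2\ell$, the exceptional probability is at most $\delta/(16n)$.

Fix $i$, and let $S_i$ be the examples of the batch with label $i$. Call $x$ \emph{bad} for a sequence $\sigma\in\cC^K$ if either of the following holds:
\begin{itemize}
\item $D(x,\cL)\le D(x,P_i)-2r$;
\item some $Q\in\sigma$ with $D(Q,P_i)>r$ has $D(x,Q)\le D(x,P_i)+\mu r/2$.
\end{itemize}
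For fixed $\sigma$ and $x\sim P_i$, Prop.\ \ref{prop:tails}a) and C2 bound the probability of this by $K^2w^{32}+Kw^4\le w^2$.

The selected sequence depends on $S_i$, so we compare its law with one that does not. Condition on the labels and on the examples outside $S_i$. Let $\pi$ be the law of the sequence selected when $S_i$ is deleted from the batch. The examples of $S_i$ add nonnegative amounts to all gains, so restoring them can only increase the normalizing constants. Their contributions to $G_1(Q_1),\dots,G_K(Q_K)$ telescope to at most $|S_i|$. Thus, for all $\sigma$ and all values of these examples,
\[
\Pr(\sigma\text{ is selected}\mid\text{batch})\le w^{-|S_i|/2}\,\pi(\sigma).
\]
For fixed $\sigma$, at least half of $S_i$ is bad with probability at most $2^{|S_i|}(w^2)^{|S_i|/2}$. Summing over $\sigma$, at least half of $S_i$ is bad for the selected sequence with probability at most
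\[
w^{-|S_i|/2}\,2^{|S_i|}\,w^{|S_i|}=(2\sqrt w)^{|S_i|}\le e^{-|S_i|}.
\]
Also $|S_i|\ge wM/2$, except with probability $e^{-wM/8}$. So, except with probability $2ke^{-wM/8}\le\delta/(16n)$, every $S_i$ has at least $wM/4$ examples that are not bad.

Suppose that this and \eqref{eq:gain} hold, and that no selected vector is within distance $r$ of $P_i$. Take $Q^*\in\cC$ with $D(Q^*,P_i)\le r_0\le\mu r/4$. If $x\in S_i$ is not bad, then for all $j$
\[
D(x,\cL)+4r-D(x,Q^*)\ge\mu r/4,\qquad D(x,Q_j)-D(x,Q^*)\ge\mu r/4 .
\]
So $u(x,Q^*)$ exceeds both $0$ and every $u(x,Q_j)$ by at least $\mu/24$. It follows that $G_j(Q^*)\ge\mu wM/96$ at every step. By \eqref{eq:gain},
\[
U(Q_1,\dots,Q_K)\ge K\mu wM/192>M,
\]
which is a contradiction. $\Box$

\medskip
\noindent\emph{Proof of Prop.\ \ref{prop:cells}.}
In both versions the centers form an $r_1$-cover of size $w^{-O(1)}$. For each $j$, fix a center $Q_j$ within distance $r_1$ of $P_j$. We show that the cell centered at $Q_i$ isolates $P_i$.

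By C3, each $Q_j$ with $j\ne i$ is an eligible rival. By Prop.\ \ref{prop:tails}c), any set of at most $K$ eligible rivals gives
\begin{equation}\label{eq:own}
1-a_i\le K\beta\le\eta/10 .
\end{equation}
The same bound applied to $\phi_{Q_j,Q_i}=1-\phi_{Q_i,Q_j}$ shows that $Q_j$ fails to capture $x\sim P_j$ with probability at most $\beta$. Note that $a_j+\rho_j$ is the probability that no rival captures $x\sim P_j$.

In version (b), all these $Q_j$ are rivals. So $a_j+\rho_j\le\beta\le\eta w$, and the cell isolates $P_i$.

In version (a), put $\xi=\eta/10$. For a set $\cR$ of at most $K$ eligible rivals, define
\[
F_j(\cR)=\{\text{label }j,\text{ not captured}\},\quad F(\cR)=\bigcup_{j\ne i}F_j(\cR),\quad F'(\cR)=\{\text{label }i,\text{ captured}\}.
\]
Over all $i$, $j$ and $\cR$, there are $\exp(O(\Lambda^2/w))$ such events. The batch has at least $C_2\ell^2/w^2$ examples. So, with probability at least $1-\delta/8$, the bound of Lemma \ref{lem:sample} holds for all of them, with $\hat\nu$ the empirical law of this batch.

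Let $\cR$ be the greedy set, and put $\cR^*=\{Q_j:j\ne i\}$. We use the standard analysis of greedy coverage \cite{NWF}. Suppose that the fraction of examples not yet captured exceeds the fraction missed by $\cR^*$ by $y>0$. Since $|\cR^*|\le1/w$, some member of $\cR^*$ captures a new fraction of at least $wy$. So the excess after $K$ steps is at most $(1-w)^K\le w^2\le\xi w$. This gives
\[
\hat\nu(F(\cR))\le\hat\nu(F(\cR^*))+\hat\nu(F'(\cR))+\xi w .
\]
We have $\nu(F(\cR^*))\le\beta\le\xi w$, and $\nu(F'(\cR))\le\xi w_i$ by \eqref{eq:own}. So the right side is at most $5\xi w_i$, and
\[
\nu(F(\cR))\le6\xi w_i/(1-\xi)\le\eta w_i .
\]
This is the third condition for isolation.

The fractions gained in the greedy steps are nonincreasing and sum to at most 1. So, after $K$ steps, no eligible rival captures a new fraction larger than $1/K\le\xi w$. For $j\ne i$ it follows that
\[
\hat\nu(F_j(\cR))\le\xi w+\hat\nu(F_j(\{Q_j\}))\le3\xi w .
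\]
Hence $w_j(a_j+\rho_j)=\nu(F_j(\cR))\le4\xi w/(1-\xi)\le\eta w_j$. This is the second condition, and \eqref{eq:own} gives the first. $\Box$

\medskip
\noindent\emph{Proof of Prop.\ \ref{prop:prune}.}
Apply Lemma \ref{lem:sample} with $\xi=\eta$ to the cores, the rims, the intersections of two cores, and the sets $\Gamma^\circ\cap\{x(s)=v\}$ with $v\in\{0,1\}$. There are $e^{O(\ell)}$ events and $M\ge C_2\ell/w$, so the bound holds for all of them with probability at least $1-\delta/8$. Recall that $\eta\le0.001$.

Let $\Gamma_i$ be a cell that isolates $P_i$. Then $|\nu(\Gamma_i^\circ)-w_i|\le\eta w_i$ and $\nu(\partial\Gamma_i)\le2\eta w_i$. Hence
\begin{equation}\label{eq:true}
|\hat\nu(\Gamma_i^\circ)-w_i|\le3\eta w_i,\qquad\hat\nu(\partial\Gamma_i)\le3\eta w_i,
\end{equation}
and $\Gamma_i$ is stable.

Let $\Theta$ be any stable cell. In the rest of the proof $a_j$ refers to $\Theta$, and $\alpha=\nu(\Theta^\circ)=\sum_jw_ja_j$. From $\hat\nu(\Theta^\circ)\ge w/2$ we get $\alpha\ge w/3$. So each of our events that lies in $\Theta^\circ$ is estimated within $3\eta\alpha$. Moreover,
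\[
(1-\eta)\,\nu(\partial\Theta)\le\hat\nu(\partial\Theta)+\eta w\le4\eta(1+3\eta)\alpha+3\eta\alpha,
\]
so $\nu(\partial\Theta)\le8\eta\alpha$. Prop.\ \ref{prop:cut} now gives
\begin{equation}\label{eq:stable}
\sum_jw_ja_j(1-a_j)\le16\eta\alpha .
\end{equation}

a) Suppose that $\Theta$ satisfies the first inequality of \eqref{eq:prune} with $\Gamma=\Gamma_i$. Then
\[
\nu(\Theta^\circ\cap\Gamma_i^\circ)\ge(1-3\eta)\alpha/2-3\eta\alpha\ge0.45\alpha .
\]
For $a\in[0,1]$ we have $\min(\eta,a)\le2\eta a+2a(1-a)$. By isolation and \eqref{eq:stable}, the labels $j\ne i$ contribute to this intersection at most
\[
\sum_{j\ne i}w_j\min(\eta,a_j)\le34\eta\alpha .
\]
Thus $w_ia_i\ge0.4\alpha$, and \eqref{eq:stable} gives $1-a_i\le40\eta$. By \eqref{eq:true},
\[
\hat\nu(\Theta^\circ)\ge(1-3\eta)(1-40\eta)w_i\ge(1-50\eta)(1+3\eta)w_i\ge(1-50\eta)\,\hat\nu(\Gamma_i^\circ).
\]
So the second inequality of \eqref{eq:prune} fails, and $\Gamma_i$ survives.

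b) Suppose that $\Theta$ survives. By \eqref{eq:stable}, some $j$ has $a_j\ge1-16\eta$. If $\Theta$ isolates $P_i$, take $j=i$. Then $\nu(\Theta^\circ\cap\Gamma_j^\circ)\ge(1-17\eta)w_j$, so
\[
\hat\nu(\Theta^\circ\cap\Gamma_j^\circ)\ge(1-18\eta)w_j\ge\tfrac12\hat\nu(\Gamma_j^\circ).
\]
Since the stable cell $\Gamma_j$ did not remove $\Theta$,
\[
\hat\nu(\Theta^\circ)\le\frac{1+3\eta}{1-50\eta}\,w_j\le(1+60\eta)w_j .
\]
For each component $s$, the event $E=\Theta^\circ\cap\{x(s)=P_j(s)\}$ has $\nu(E)\ge(1-q-16\eta)w_j$. As $1-q=\frac12+500\eta$,
\[
\hat\nu(E)\ge(\tfrac12+483\eta)w_j>\tfrac12\hat\nu(\Theta^\circ).
\]
The majority vector of $\Theta$ is therefore $P_j$. $\Box$

\medskip
\noindent\emph{Proof of Corollary \ref{cor:cluster}.}
We use Prop.\ \ref{prop:tails}b), with $e^{-Id}\le w^{1+\epsilon}$ and $k\le1/w$. The probability of having label $i$ and lying outside $E_i$ is at most $w_ike^{-Id}\le w^\epsilon w_i$. The probability of having another label and lying in $E_i$ is at most $e^{-Id}\le w^\epsilon w_i$. $\Box$

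\medskip
\noindent\emph{Proof of Corollary \ref{cor:noise}.}
Suppose first that the true level $q'\le q$ is known. Define $z_s$ with $q'$, and all the other parameters with $q$. Prop.\ \ref{prop:tails} still holds, because switches are less likely. Prop.\ \ref{prop:moments} holds because $E[z_s^2]\le(1-2q')^{-2}\le\mu^{-2}$. Prop.\ \ref{prop:cut} holds for every product law, and the final majority bound only improves. So the whole proof applies.

For unknown $q'$, let $m$ be the number of examples used, and take a grid in $[0,q]$ with spacing at most $\delta/(2mn)$. Run steps 1 and 2 of Algorithm 2 for each grid value on the same batches. Abandon any run that exceeds the size or time bounds of Prop.\ \ref{prop:propose}. Pool the resulting $e^{O(\ell)}$ cells, and run steps 3 to 6 once.

If $q'$ is on the grid, this fails with probability at most $\delta/2$, because Prop.\ \ref{prop:prune} allows arbitrary additional cells. In general, the $mn$ switching decisions can be coupled with those at the nearest grid value so that they all agree, except with probability $\delta/2$. $\Box$

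\medskip
\noindent\emph{Proof of Prop.\ \ref{prop:lowsep}.}
Let $f_j$ be the law of $x\sim P_j$. For every $E$,
\[
k\,\nu(E\,\triangle\,\{\text{label }1\})\ge\sum_x\min\Big(f_1(x),\sum_{j\ge2}f_j(x)\Big)\ge\Pr_{x\sim P_1}\big(f_j(x)\ge f_1(x)\text{ for some }j\ge2\big).
\]
We have $f_j(x)\ge f_1(x)$ exactly when $x$ is 1 on at least half of the support of $P_j$. Under $x\sim P_1$ these $k-1$ events are independent. Each has probability
\[
p\ge\binom d{\lceil d/2\rceil}q^{\lceil d/2\rceil}(1-q)^{\lfloor d/2\rfloor}\ge\frac{\sqrt q\,e^{-Id}}{d+1}\ge\frac{\sqrt q\,k^{\epsilon-1}}{d+1}.
\]
So $(k-1)p\to\infty$, and their union has probability $1-o(1)$. $\Box$

\medskip
\noindent\emph{Proof of Prop.\ \ref{prop:oracle}.}
Let $N$ be the number of examples with label 2. By Markov's inequality, $N\le4wm$ with probability at least $3/4$. Given the labels, the best estimator of the $n/2$ unknown bits is the componentwise majority, with ties broken at random. Its errors are independent, and each has probability at least $q^{N+1}$. So it succeeds with probability at most $\exp(-\frac n2q^{N+1})$. $\Box$

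\medskip
\noindent\emph{Proof of Prop.\ \ref{prop:clique}.}
Suppose that such an algorithm exists, and put $w=n^{-1/2-\kappa}$. Split the vertices into two fixed halves, and let $S$ be the marked set in the second half. For each vertex of the first half, form its adjacency vector to the second half. Change each 1 to 0 independently with probability $q$.

An entry joining two marked vertices is now 1 with probability $1-q$. Every other entry is 1 with probability $\frac q{1-q}(1-q)=q$. Given $S$, the $n$ vectors are therefore independent examples from the templates $\mathbf 1_S$ and $0$, with weights $w$ and $1-w$.

With probability $1-o(1)$, the separation is $|S|\ge nw/2\ge n^{1/2-2\kappa}$. The algorithm asks for $n^{1-4\kappa^2}(\ln n)^{O(1)}$ examples, which is at most $n$ for large $n$. So it finds $S$ with probability at least $0.9-o(1)$. Repeating this with the halves exchanged finds the whole marked set with probability at least $0.8-o(1)$, contrary to the hypothesis. $\Box$

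\end{document}
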